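\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ER}{\exists\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stable Functional Observers of Order $r+1$ and $2r$: Lower Bounds on Existence Criteria and the Exact Gap Left by the Rank Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two rank conditions decide whether $r$ linear functions of the state admit a stable linear time-invariant observer of order $r$. Darouach recently extended these conditions to block companion observers of order $kr$ for systems with unknown inputs. For $k\geq2$ they are only necessary, and stability is left to a bilinear matrix inequality. This paper determines how far that result can be improved. For observable systems with rational data and no unknown input, deciding whether a stable observer of order $r+1$ exists is shown to be complete for the existential theory of the reals. The same is true for $k=2$, even when there is one output and the rank conditions hold. In both cases two unconditional bounds are obtained, for arbitrarily large state dimension $n$. Every exact criterion made of polynomial conditions and a bounded number of quantified frequencies has degree $2^{\Omega(n)}$. Moreover, there are systems with data of polynomial bit length for which stable observers of that order exist, but all have a pole within $2^{-2^{\Omega(n)}}$ of the imaginary axis. On the other hand, with or without unknown inputs, the rank conditions for $k$ blocks guarantee a stable observer with $k+\lceil(k-1)/r\rceil$ blocks. This number is optimal for all $k$ and $r$.
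\end{abstract}

\section{Introduction}
Feedback laws and monitoring schemes often use only a few combinations $z=Lx\in\R^r$ of the state variables. Luenberger \cite{Lu} showed that these can be estimated by a filter of lower order than a state observer. It is well understood when some stable functional observer exists, even under unknown inputs: the condition is strong$^*$ functional detectability \cite{Ha,DE,Da26}. Existence at a \emph{prescribed order} has proved much more difficult \cite{ML,Sc,RZ}.

The two ends of the range of orders are settled. An observable system with $n$ states and $p$ independent outputs has an observer of order $n-p$ with arbitrary poles \cite{Lu}. At order $r$, Darouach gave two necessary and sufficient rank conditions, one of which involves a frequency in the closed right half-plane \cite{Da00,Da04}. For intermediate orders see \cite{DF,Fe1}. Fernando \cite{Fe2} recently gave a formula for the minimum order when the poles must be freely assignable, which is a stronger requirement than stability.

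In \cite{Da26}, Darouach considers unknown-input observers in companion form with $k$ blocks of size $r$. He derives two rank conditions for each $k$, and seeks a stable solution of the design equation through a bilinear matrix inequality (BMI), increasing $k$ whenever the search fails. Orders that are not multiples of $r$ are left for future work. This raises two questions. Can the rank conditions be completed to an exact criterion of the same kind, for $k=2$ or at least for order $r+1$? And once they hold, how many further blocks may be needed?

This paper answers both. For order $r+1$, and for $k=2$ with one output, existence of a stable observer is complete for the existential theory of the reals (Theorem~\ref{thm:ER}). With no complexity assumption, an exact rank criterion with polynomial entries and a bounded number of frequencies needs matrices of exponential size or degree (Theorem~\ref{thm:degree}). The best attainable stability margin can be doubly exponentially small (Theorem~\ref{thm:margin}). These lower bounds already hold without unknown inputs. Nevertheless, the rank conditions underestimate the number of blocks by at most $\lceil(k-1)/r\rceil$, and this bound is attained (Theorem~\ref{thm:gap}).

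The closest earlier lower bounds concern static output feedback (SOF) stabilization. Ahmadi, Chaudhry, Narang and Tang \cite{ACNT} proved it NP-hard, and Liu \cite{Liu} proved it $\ER$-complete. Hardness for general plants does not settle the case $k=2$. The plant that arises there has all controllability indices equal to two, and under the rank conditions it is always stabilized by a first-order compensator. We give a direct reduction that respects this structure and does not use \cite{ACNT,Liu}. Three ideas are borrowed. Shrinking the unknowns until only the curvature of a constraint matters is taken from Miltzow and Schmiermann \cite{MS}. Repeated squaring is the device of Khachiyan's example in semidefinite programming; see \cite{Ra}. The upper bound on the number of blocks rests on the theorem of Brasch and Pearson \cite{BP}.

We write $\ii$ for the imaginary unit, $e_j$ for the $j$th unit vector, $\ran M$ for the column space of $M$, and $\col$ for vertical stacking. We set $\mathcal O_h(M,A)=\col(M,MA,\ldots,MA^{h-1})$. A polynomial or a matrix is Hurwitz if its roots or eigenvalues have negative real parts. All coefficients of a real monic Hurwitz polynomial are positive.

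\section{Preliminaries}
We use the model and the observer class of \cite{Da26}. The system is
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+Fd,\quad y=Cx+Gd,\quad z=Lx,
\end{equation}
where $x\in\R^n$, $y\in\R^p$, $z\in\R^r$, and $d$ is unknown. An \emph{observer of order $q$} is a system
\[
\dot\xi=N\xi+Jy+TBu,\qquad \hat z=P\xi+J_1y,
\]
with $\xi\in\R^q$, whose constant real matrices satisfy
\begin{equation}\label{eq:obs}
\begin{aligned}
TA-NT&=JC,& TF&=JG,\\
PT+J_1C&=L,& J_1G&=0.
\end{aligned}
\end{equation}
It is \emph{stable} if $N$ is Hurwitz. Since $B$ does not occur in \eqref{eq:obs}, we take $u=0$.

The observer has \emph{$k$ blocks} if $q=kr$ and $\mathcal O_k(P,N)$ is nonsingular. In suitable coordinates $P=[I_r\ 0]$, and $N$ is a block companion matrix with last block row $[N_1\cdots N_k]$. Then $\det(sI-N)=\det D(s)$, where
\[
D(s)=s^kI_r-\sum_{i=1}^kN_is^{i-1}.
\]

For $\chi=\col(x_0,d_0,\ldots,d_k)$, put $x_{j+1}=Ax_j+Fd_j$, $y_j=Cx_j+Gd_j$ and $z_j=Lx_j$. The design matrices of \cite{Da26} are defined by
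\[
\begin{aligned}
W_k\chi&=\col(y_0,\ldots,y_k),\qquad \Theta_k\chi=z_k,\\
\Sigma_k\chi&=\col(z_0,\ldots,z_{k-1},W_k\chi),\\
\mathcal R_k(\lambda)\chi&=\col(\lambda^kz_0-z_k,\ldots,\lambda z_0-z_1).
\end{aligned}
\]
By \cite[Section IV-A]{Da26}, an observer with $k$ blocks and given $N_1,\ldots,N_k$ exists if and only if
\begin{equation}\label{eq:design}
[\,N_1\ \cdots\ N_k\ \ \Phi_0\ \cdots\ \Phi_k\,]\,\Sigma_k=\Theta_k
\end{equation}
for some $\Phi_0,\ldots,\Phi_k$. The vectors $y_j,z_j$ are the derivatives of $y,z$ along a smooth trajectory with $x=x_0$ and $d^{(j)}=d_j$ at a given time. Hence, with $\Phi(s)=\sum_j\Phi_js^j$, equation \eqref{eq:design} says that every smooth trajectory satisfies
\begin{equation}\label{eq:relation}
D(d/dt)\,z=\Phi(d/dt)\,y.
\end{equation}
The \emph{rank conditions for $k$ blocks} \cite[Lemma 6]{Da26} are
\begin{align}
\rank\col(\Theta_k,\Sigma_k)&=\rank\Sigma_k,\label{eq:R1}\\
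\rank\col(\mathcal R_k(\lambda),W_k)&=\rank\Sigma_k,\quad \re\lambda\geq0.\label{eq:R2}
\end{align}
Condition \eqref{eq:R1} means that \eqref{eq:design} is solvable. Under \eqref{eq:R1}, the kernel of $\Sigma_k$ lies in that of $\col(\mathcal R_k(\lambda),W_k)$. Condition \eqref{eq:R2} is then equivalent to
\begin{equation}\label{eq:R2b}
W_k\chi=0,\ \ z_j=\lambda^jz_0\ (j\leq k)\ \Longrightarrow\ z_0=0
\end{equation}
for all complex $\chi$ and $\re\lambda\geq0$. The premise of \eqref{eq:R2b} and \eqref{eq:design} give $D(\lambda)z_0=0$. Both conditions are therefore necessary for a stable observer with $k$ blocks.

Our first lemma describes systems whose observers of lowest order can be listed explicitly.

\begin{lemma}\label{lem:embed}
Let $A_0\in\R^{q\times q}$, $C_0\in\R^{p\times q}$, $L_0\in\R^{r\times q}$, $B_0$ and $h\geq2$ satisfy
\[
\ker\mathcal O_h(L_0,A_0)=\{0\},\quad
\ker\mathcal O_{h-1}(L_0,A_0)=\ran B_0.
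\]
Consider the system of dimension $n=q+hp$
\begin{equation}\label{eq:embed}
\dot w=A_0w,\qquad y^{(h)}=C_0w,\qquad z=L_0w.
\end{equation}
\begin{enumerate}
\item It has no observer of order less than $q$.
\item Up to similarity, the matrices $N$ of its observers of order $q$ are exactly the matrices $A_0+B_0ZC_0$.
\item If $q=hr$, these observers have $h$ blocks. If also $(A_0,C_0)$ is detectable, then \eqref{eq:R1} and \eqref{eq:R2} hold for $k=h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $x=\col(w,y,\dot y,\ldots,y^{(h-1)})$ and partition $T=[T_0\ T_1\cdots T_h]$ accordingly. Equations \eqref{eq:obs} amount to $T_i=N^{h-i}T_h$ for $i\geq1$, $J=-NT_1$, $J_1=-PT_1$, and
\begin{equation}\label{eq:core}
\begin{gathered}
NT_0=T_0A_0+T_hC_0,\qquad PT_0=L_0,\\
PN^jT_h=0,\qquad 0\leq j\leq h-2.
\end{gathered}
\end{equation}
By induction, $PN^jT_0=L_0A_0^j$ for $j\leq h-1$. Thus $T_0$ is injective, which proves 1).

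At order $q$ we may change coordinates so that $T_0=I$. Then $\mathcal O_h(P,N)=\mathcal O_h(L_0,A_0)$, and \eqref{eq:core} gives $T_h=B_0Z$ and $N=A_0+B_0ZC_0$ for some $Z$. Conversely, every such $N$ satisfies $L_0N^j=L_0A_0^j$ for $j\leq h-1$. Hence $T_0=I$, $P=L_0$, $T_h=B_0Z$ solve \eqref{eq:core}. This proves 2) and the first part of 3).

Finally, $\Sigma_h$ is injective, so \eqref{eq:R1} holds. The premise of \eqref{eq:R2b} gives $C_0w=0$ and $\mathcal O_h(L_0,A_0)(A_0-\lambda I)w=0$. Thus $A_0w=\lambda w$, and detectability gives $w=0$.
\end{proof}

We next recall the complexity notions. The class $\ER$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. Deciding whether finitely many integer polynomials are simultaneously positive at some real point is $\ER$-complete \cite{SS}; see also \cite{Ma}. We need a normal form of this problem.

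\begin{definition}\label{def:par}
A \emph{parabolic system of size $m$} is a system
\begin{equation}\label{eq:par}
\begin{aligned}
b_j&>\kappa_ja_j^2, &&1\leq j\leq m_0,\\
\ell_j(a,b)&>0, &&m_0<j\leq m,
\end{aligned}
\end{equation}
in unknowns $a,b\in\R^{m_0}$, where $\kappa_j=\pm1$. Each $\ell_j$ is a linear form in $a$ alone or in $b$ alone, and the moduli of its coefficients sum to at most one.
\end{definition}

The solution set is invariant under $(a,b)\mapsto(\tau a,\tau^2b)$ for $\tau>0$.

\begin{lemma}\label{lem:normal}
\begin{enumerate}
\item Let $\mathcal Q$ be a system that requires finitely many linear and quadratic forms in positive unknowns $\omega_i$ to be positive. There is a parabolic system whose solutions project exactly onto those of $\mathcal Q$. The $\omega_i$ are among its unknowns $a_j$. It contains the inequalities $\omega_i>0$, and the linear forms of $\mathcal Q$ enter it only as rescaled forms $\ell_j$. Its size is linear in the number of unknowns, forms and monomials of $\mathcal Q$.
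\item Solvability of rational parabolic systems is $\ER$-hard.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1)} Make each $\omega_i$ an unknown $a_j$, with $\kappa_j=1$ and with $b_j$ used nowhere else. Impose $\omega_i>0$ and the linear inequalities of $\mathcal Q$. By polarization, each quadratic form can be written as
\[
Q(\omega)=-\sum_{j}\gamma_j\kappa_j\,\mu_j(\omega)^2,\qquad \gamma_j>0,\quad\kappa_j=\pm1,
\]
where $\mu_j$ is one unknown or the sum of two. Introduce a new pair $(a_j,b_j)$ for each term and impose
\[
b_j>\kappa_ja_j^2,\qquad a_j>0,\qquad \kappa_j\bigl(a_j-\mu_j(\omega)\bigr)>0,
\]
together with $-\sum_j\gamma_jb_j>0$. Rescale all linear forms as Definition~\ref{def:par} requires.

Since $a_j$ and $\mu_j(\omega)$ are positive, these inequalities give $b_j>\kappa_j\mu_j(\omega)^2$, hence $Q(\omega)>0$. Conversely, if $Q(\omega)>0$, take $a_j=\mu_j(\omega)+\kappa_j\varepsilon$ and $b_j=\kappa_ja_j^2+\varepsilon$ with small $\varepsilon>0$.

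\emph{2)} Evaluate the given integer polynomials by a sequence of additions and multiplications. Attach two unknowns $g^-,g^+$ to each value $g$ in this sequence. If $g$ is a variable or a constant, impose $g^-<g<g^+$. If $g=g_1\circ g_2$ is a sum or a product, impose
\[
g^-<g_1^{\pm}\circ g_2^{\pm}<g^+
\]
for all four choices of signs. For each final value impose $g^->0$.

Sums and products attain their extrema over a rectangle at its corners. By induction, every true value lies in $(g^-,g^+)$, so a solution makes all the polynomials positive. Conversely, at a point where they are positive, sufficiently short intervals give a solution.

All the new inequalities have degree at most two. Replace each unknown by $(\omega'-\omega'')/\omega_*$, with new positive unknowns $\omega',\omega''$ and a common positive unknown $\omega_*$. Multiplying by $\omega_*^2$ gives a system $\mathcal Q$ to which 1) applies. Each step takes polynomial time.
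\end{proof}

\section{Parabolic Systems and Affine Families of Hurwitz Polynomials}
This section encodes \eqref{eq:par} in an affine family of monic polynomials. Each inequality is assigned one pair of roots near the imaginary axis.

\subsection{One root near the imaginary axis}
For $\kappa\in\{-1,0,1\}$ and real $a,b,\theta_1,\ldots,\theta_4$, put
\begin{equation}\label{eq:jet}
\begin{aligned}
\phi_\kappa(\zeta)&=\zeta+\kappa\zeta^2-\zeta^4,\\
\delta(\zeta)&=b+\ii a+\theta_1\zeta+\ii\theta_2\zeta^2(1+2\kappa\zeta)\\
&\quad+\theta_3\zeta^3+\ii\theta_4\zeta^4.
\end{aligned}
\end{equation}
The small root of $\phi_\kappa+\delta$ will test the inequality $b>\kappa a^2$. The term $-\zeta^4$ makes the error of this test one-sided. The parameters $\theta_l$ do not disturb the test, and they supply the freedom needed later for $k=2$.

\begin{lemma}\label{lem:local}
There is a rational constant $\eta\in(0,1)$ with the following property. Let $0<\rho\leq\eta$, let $a,b,\theta_1,\ldots,\theta_4$ have modulus at most $\rho/10$, and let $\kappa\theta_1=0$. Let $E$ be holomorphic on $|\zeta|\leq\rho$, with $|E(\zeta)|\leq\eta|\zeta|^4$. Then $\phi_\kappa+\delta+E$ has exactly one zero $\zeta_*$ in $|\zeta|<\rho$, and:
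\begin{enumerate}
\item if $\re\zeta_*<0$, then $b-\kappa a^2\geq\frac12|\re\zeta_*|$;
\item if $b-\kappa a^2>24|b+\ii a|^4$, then $\re\zeta_*<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
All implied constants are absolute. Put $c=b+\ii a$ and $g=\phi_\kappa+\delta-c$. On the disc, $g+E=\zeta(1+O(\eta))$ and $g'=1+O(\eta)$. For small $\eta$, Rouch\'e's theorem gives a unique zero $\zeta_*$, and $|\zeta_*|\leq2|c|$.

Let $\Psi(v)=\re v+\kappa(\im v)^2$. For real $t$,
\[
\begin{aligned}
\re g(\ii t)&=-\kappa t^2+2\kappa\theta_2t^3-t^4,\\
\im g(\ii t)&=(1+\theta_1)t-\theta_2t^2-\theta_3t^3+\theta_4t^4.
\end{aligned}
\]
Since $\kappa\theta_1=0$, the terms of degree two and three in $\Psi(g(\ii t))$ cancel, and
\[
\Psi(g(\ii t))=-t^4+O(\eta)t^4,\qquad |t|\leq\rho.
\]
Moreover, on the disc,
\[
\partial_\sigma\Psi(g(\sigma+\ii t))=\re g'+2\kappa\im g\,\im g'=1+O(\eta).
\]
At $\zeta=\sigma+\ii t$, adding $E$ to $g$ changes $\Psi$ by $O(\eta)|\zeta|^4$, and $|\zeta|^4\leq2(|\sigma|+t^4)$.

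Now write $\zeta_*=\sigma+\ii t$. At this point $g+E=-c$, and $\Psi(-c)=\kappa a^2-b$. For small $\eta$ we obtain
\[
b-\kappa a^2=-\sigma+t^4+R,\qquad |R|\leq\tfrac12(|\sigma|+t^4).
\]
If $\sigma<0$, the right side is at least $|\sigma|/2$. If $\sigma\geq0$, it is at most $\frac32t^4\leq24|c|^4$.
\end{proof}

\subsection{Construction of the family}
Fix a parabolic system \eqref{eq:par} with real coefficients, and put $\kappa_j=0$ for $j>m_0$. Define
\[
q=20m+4,\qquad f_0(s)=(s+1)^{q-2m}\prod_{j=1}^m(s^2+j^2),
\]
and the constants
\[
\begin{aligned}
H&=\sum_{l=1}^{10m+2}f_0(l), & K&=2H(2m+2)^q,\\
\rho&=\frac{\eta}{64K}, & \epsilon&=\frac{\rho}{10H}.
\end{aligned}
\]
For a polynomial $f$ and $1\leq j\leq m$, let
\[
(\Lambda_jf)(\zeta)=\frac{\phi_{\kappa_j}(\zeta)}{f_0(\ii j+\zeta)}\,f(\ii j+\zeta).
\]
The root $\ii j$ of $f_0$ is simple, and the other roots are at distance at least one from it. On $|\zeta|\leq1/2$, the fraction is therefore holomorphic, free of zeros, and bounded by $2^q$.

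For a real polynomial $\Delta$, define the linear forms
\[
v_l(\Delta)=\epsilon\bigl(\Delta(2l-1)+\Delta(2l)\bigr),\quad 1\leq l\leq5m+1.
\]
Let $\delta_j[\Delta]$ be the polynomial $\delta$ of \eqref{eq:jet} with $\kappa=\kappa_j$ and with the following parameters. For $j\leq m_0$,
\[
(a_j,b_j,\theta_2,\theta_3,\theta_4)=(v_{5j-4},\ldots,v_{5j}),\qquad\theta_1=0.
\]
This defines vectors $a,b\in\R^{m_0}$. For $j>m_0$,
\[
(a_j,\theta_1,\theta_2,\theta_3,\theta_4)=(v_{5j-4},\ldots,v_{5j}),\quad b_j=\ell_j(a,b).
\]
Finally, let $\mathcal U$ be the space of real polynomials $\Delta$ such that
\begin{equation}\label{eq:U}
\begin{gathered}
\deg\Delta\leq q-2,\qquad \sum_{l=1}^{5m+1}v_l(\Delta)=0,\\
\Lambda_j\Delta\equiv\delta_j[\Delta]\pmod{\zeta^5},\qquad 1\leq j\leq m.
\end{gathered}
\end{equation}
We identify polynomials of degree less than $q$ with vectors of $\R^q$, using the basis $1,s,\ldots,s^{q-1}$. The next lemma gives the structure that will produce observers with two blocks.

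\begin{lemma}\label{lem:half}
\begin{enumerate}
\item $\dim\mathcal U=q/2$. There are $U\in\R^{q\times q/2}$ and $U_\perp\in\R^{q/2\times q}$ with $\mathcal U=\ran U=\ker U_\perp$, whose entries are affine in the coefficients of the forms $\ell_j$. For rational forms they are rational and computable in polynomial time.
\item If $\Delta\in\mathcal U$ and $s\Delta\in\mathcal U$, then $\Delta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1)} By Hermite interpolation, the following $q-1$ real numbers are coordinates on the real polynomials of degree at most $q-2$: the $10m$ real components of the residues $\Lambda_j\Delta\bmod\zeta^5$, the values $\Delta(1),\ldots,\Delta(10m+2)$, and the coefficient of $s^{q-2}$. Equations \eqref{eq:U} express the first group in terms of the second, and impose one relation on the second. Hence $\dim\mathcal U=10m+2$.

Obtain $U$ by interpolation from a fixed rational basis for the last two groups subject to that relation. Let the rows of $U_\perp$ be the $10m+2$ real equations \eqref{eq:U}. The forms $\ell_j$ enter only through the numbers $b_j$, so the dependence on them is affine. All the other constants have rational real and imaginary parts, of bit length polynomial in $m$.

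\emph{2)} Write $\delta_j[\Delta]=\sum_lc_l\zeta^l$ and $\delta_j[s\Delta]=\sum_lc_l'\zeta^l$. Since $s=\ii j+\zeta$,
\[
c_l'=\ii j\,c_l+c_{l-1},\qquad 0\leq l\leq4,\quad c_{-1}=0.
\]
For $j\leq m_0$ we have $c_1=c_1'=0$, hence $c_0=c_0'=0$. Thus the vectors $a,b$ vanish for both $\Delta$ and $s\Delta$. For $j>m_0$ it follows that $c_0$ and $c_0'=\ii jc_0$ are both purely imaginary, so again $c_0=0$.

Now fix any $j$ and argue by induction on $l\leq4$. Suppose that the coefficients of index less than $l$ vanish in both polynomials. By \eqref{eq:jet}, $c_l$ and $c_l'=\ii jc_l$ are both real if $l$ is odd, and both purely imaginary if $l$ is even. Hence $c_l=c_l'=0$.

Consequently $v_l(\Delta)=v_l(s\Delta)=0$ for $l\leq5m$, and by \eqref{eq:U} also for $l=5m+1$. These two equations force $\Delta(2l-1)=\Delta(2l)=0$. In addition, $\Delta$ vanishes to order five at each point $\pm\ii j$. It thus has $q-2$ zeros, counted with multiplicity. Since $s\Delta\in\mathcal U$, its degree is at most $q-3$. Therefore $\Delta=0$.
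\end{proof}

The family $f_0+\mathcal U$ reproduces the parabolic system in the following sense.

\begin{thm}\label{thm:family}
The family $f_0+\mathcal U$ contains a Hurwitz polynomial if and only if \eqref{eq:par} is solvable. Each Hurwitz member $f$ determines a solution $(a,b)$ with entries of modulus at most $1/10$ such that, for every $j>m_0$, some root $\lambda$ of $f$ satisfies
\begin{equation}\label{eq:slack}
-2\ell_j(a,b)\leq\re\lambda<0.
\end{equation}
\end{thm}

\begin{proof}
First let $f=f_0+\Delta$ be any member with positive coefficients. By \eqref{eq:U}, $\sum_{l=1}^{10m+2}f(l)=H$. The coefficients of $f_0$ are positive too, so $|v_l(\Delta)|\leq\epsilon H=\rho/10$. The normalization of the $\ell_j$ gives the same bound for $b_j$, $j>m_0$.

The moduli of the coefficients of $\Delta$ sum to at most $f(1)+f_0(1)\leq2H$. Hence $|\Lambda_j\Delta|\leq K$ on $|\zeta|\leq1/2$. By Cauchy's estimates, $E_j=\Lambda_j\Delta-\delta_j[\Delta]$ satisfies
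\[
|E_j(\zeta)|\leq K\sum_{l\geq5}(2|\zeta|)^l\leq64K|\zeta|^5\leq\eta|\zeta|^4
\]
for $|\zeta|\leq\rho$. Lemma~\ref{lem:local} thus applies to
\[
\Lambda_jf=\phi_{\kappa_j}+\delta_j[\Delta]+E_j.
\]
Its zero $\zeta_j$ gives a root $\ii j+\zeta_j$ of $f$.

\emph{Necessity.} A Hurwitz member has positive coefficients and $\re\zeta_j<0$ for all $j$. Part 1) of Lemma~\ref{lem:local} gives \eqref{eq:par} and \eqref{eq:slack}.

\emph{Sufficiency.} Let $(a,b)$ solve \eqref{eq:par}. For $\tau>0$, prescribe $v_1,\ldots,v_{5m}$ so that the two vectors become $(\tau a,\tau^2b)$ and all the other $v_l$, $l\leq5m$, vanish. By the proof of Lemma~\ref{lem:half}, some $\Delta_\tau\in\mathcal U$ has these values, and it can be chosen linearly in them. Then $f_\tau=f_0+\Delta_\tau\to f_0$ as $\tau\to0$. For small $\tau$, the coefficients of $f_\tau$ are positive and $q-2m$ of its roots lie near $-1$. The remaining roots are the $\ii j+\zeta_j$ and their conjugates.

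For $j\leq m_0$, the left side of the hypothesis in part 2) of Lemma~\ref{lem:local} is a positive multiple of $\tau^2$, and the right side is $O(\tau^4)$. For $j>m_0$ we have $a_j=0$, while $b_j$ is positive and tends to zero, so that $b_j>24b_j^4$. Hence all $\re\zeta_j<0$ for small $\tau$, and $f_\tau$ is Hurwitz.
\end{proof}

\section{Lower Bounds for Functional Observer Synthesis}
We now turn the family $f_0+\mathcal U$ into observer problems. Let $S$ be the matrix of multiplication by $s$ modulo $f_0$. It is a companion matrix, with $Se_i=e_{i+1}$ for $i<q$, and $S-\Delta e_q^\top$ has characteristic polynomial $f_0+\Delta$. Consider three systems of the form \eqref{eq:embed}:
\[
\begin{array}{c|ccccc}
 &A_0&B_0&C_0&L_0&h\\ \hline
\text{(a)}&S^\top&e_q&U^\top&[I_{q-1}\ \,0]&2\\
\text{(b)}&S&U&e_q^\top&U_\perp&2\\
\text{(c)}&S^\top&e_q&U^\top&e_1^\top&q
\end{array}
\]
In (a), $q=r+1$ and $n=2q$. In (b), $p=1$ and $q=2r=n-2$. In (c), $r=1$.

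\begin{lemma}\label{lem:three}
Systems {\rm(a)--(c)} are observable and have no observer of order less than $q$. The characteristic polynomials of their observers of order $q$ are exactly the members of $f_0+\mathcal U$. In {\rm(b)}, these observers have two blocks, and \eqref{eq:R1} and \eqref{eq:R2} hold for $k=2$.
\end{lemma}

\begin{proof}
For $\Delta\in\mathcal U$ we have $S\Delta=s\Delta$, because $\deg\Delta\leq q-2$. By Lemma~\ref{lem:half}, both $\mathcal O_2(U_\perp,S)$ and $[U\ SU]$ are nonsingular. The first fact gives the hypotheses of Lemma~\ref{lem:embed} in case (b). In cases (a) and (c) they follow from $e_i^\top S^\top=e_{i+1}^\top$ for $i<q$.

The second fact shows that $(S^\top,U^\top)$ is observable, and $(S,e_q^\top)$ is an observable companion pair. If $(A_0,C_0)$ is observable, so is \eqref{eq:embed}. Finally, the matrices $A_0+B_0ZC_0$ are the matrices $S-\Delta e_q^\top$ with $\Delta\in\mathcal U$, or their transposes. Lemma~\ref{lem:embed} gives the remaining claims.
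\end{proof}

\subsection{Complexity of the existence problem}
The first consequence is that one state beyond order $r$ is enough to encode every problem in $\ER$.

\begin{thm}\label{thm:ER}
Given rational $A,C,L$ with $(A,C)$ observable, $F=G=0$, and $q\leq n$, it is $\ER$-complete to decide whether \eqref{eq:sys} has a stable observer of order $q$. This remains true under any one of the following restrictions:
\begin{enumerate}
\item[(a)] $q=r+1$;
\item[(b)] $p=1$, $q=2r=n-2$, conditions \eqref{eq:R1} and \eqref{eq:R2} hold for $k=2$, and the observer is either unrestricted or required to have two blocks;
\item[(c)] $r=1$.
\end{enumerate}
\end{thm}

\begin{proof}
Equations \eqref{eq:obs} and the block companion form are polynomial constraints. By Lyapunov's theorem, $N$ is Hurwitz if and only if there are square matrices $X,R_1,R_2$ with
\[
X=I+R_1R_1^\top,\qquad N^\top X+XN=-I-R_2R_2^\top.
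\]
The problem therefore lies in $\ER$.

Given a rational parabolic system, systems (a)--(c) can be computed in polynomial time by Lemma~\ref{lem:half}. By Lemma~\ref{lem:three} and Theorem~\ref{thm:family}, each has a stable observer of order $q$ exactly when the parabolic system is solvable. Lemma~\ref{lem:normal} gives the hardness.
\end{proof}

\subsection{Size of exact criteria and stability margin}
The next two bounds need no complexity assumption. We first specify a class of criteria that includes the rank conditions.

\begin{definition}
Fix $n,p,r$ and let $F=G=0$. A \emph{criterion of degree $\nu\geq2$ with $c$ parameters} is a formula
\[
Q_1\lambda_1\cdots Q_c\lambda_c\ \ \mathcal F(\lambda_1,\ldots,\lambda_c,A,C,L).
\]
Here each $Q_i$ is $\forall$ or $\exists$, and the $\lambda_i$ are real scalars. The formula $\mathcal F$ is any finite Boolean combination of real polynomial equations and inequalities of degree at most $\nu$.
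\end{definition}

Rank conditions are expressed by minors. Thus any Boolean combination of rank conditions over the right half-plane is such a criterion with $c=2$. Its degree is at most the order of the largest minor times the degree of the entries. For instance, \eqref{eq:R1} and \eqref{eq:R2} with $k=1$ have degree at most $2n$.

Both bounds use the following system in positive unknowns $\omega_*,\omega_0,\ldots,\omega_t$, where $0<\alpha\leq1$ and $0\leq\beta\leq1$:
\begin{equation}\label{eq:square}
\begin{gathered}
\omega_i^2-\omega_*\omega_{i+1}>0,\qquad 0\leq i<t,\\
\tfrac12(\alpha\omega_*-\omega_0)>0,\qquad \tfrac12(\omega_t-\beta\omega_*)>0.
\end{gathered}
\end{equation}
Without the last inequality, $\omega_t/\omega_*$ ranges over $(0,\alpha^{2^t})$. Hence \eqref{eq:square} is solvable if and only if $\beta<\alpha^{2^t}$. Lemma~\ref{lem:normal} turns it into a parabolic system of size $\Theta(t)$. Let $\mathcal S_t(\alpha,\beta)$ denote the resulting system (a) or (b). Its dimension is $n=\Theta(t)$, and by Lemma~\ref{lem:half} its matrices are affine in $(\alpha,\beta)$.

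\begin{thm}\label{thm:degree}
For every $c$ there is $\gamma_c>0$ such that the following holds for arbitrarily large $n$ and suitable $p,r\leq n$. A criterion with $c$ parameters that decides, for all observable systems of these dimensions, whether a stable observer of order $r+1$ exists has degree at least $2^{\gamma_cn}$. The same holds for stable observers with two blocks, with $p=1$.
\end{thm}

\begin{proof}
Substitute the matrices of $\mathcal S_t(\alpha,\beta)$ into a criterion of degree $\nu$. The degree does not increase. By Lemma~\ref{lem:three} and Theorem~\ref{thm:family}, the resulting formula is equivalent on $(0,1)^2$ to $\beta<\alpha^{2^t}$.

Quantifier elimination \cite[Theorem 14.16]{BPR} gives an equivalent quantifier-free formula in $(\alpha,\beta)$ whose polynomials have degree at most $\nu^{\Gamma}$. The exponent $\Gamma$ depends only on $c$, and not on the number of polynomials.

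At each point of the arc $\beta=\alpha^{2^t}$, $0<\alpha<1$, some nonzero polynomial of this formula vanishes. Otherwise its truth value would be constant near that point. One of these polynomials therefore vanishes at infinitely many points of the arc, and so is divisible by $\beta-\alpha^{2^t}$. Hence $\nu^\Gamma\geq2^t$, with $n=\Theta(t)$.
\end{proof}

Even when an observer is known to exist, it may be too slow to use and too long to write down.

\begin{thm}\label{thm:margin}
For every $t\geq1$, the observable system $\mathcal S_t(1/2,0)$, of type {\rm(a)} or {\rm(b)}, has dimension $n=\Theta(t)$ and rational data computable in time polynomial in $t$. It has stable observers of order $q$, where $q=r+1$ or $q=2r$, respectively. Each of them has a pole $\lambda$ with
\[
-2^{-2^t}<\re\lambda<0.
\]
If its matrix $N$ is rational, some entry of $N$ has bit length $2^{\Omega(t)}$.
\end{thm}

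\begin{proof}
Existence follows from $0<2^{-2^t}$. By Theorem~\ref{thm:family}, a stable observer determines a solution of \eqref{eq:square} with $\omega_*\leq1/10$. Hence $2\omega_t<2^{-2^t}$. Apply \eqref{eq:slack} to the inequality $\omega_t>0$.

Suppose that the numerators and denominators in $N$ have modulus at most $2^\ell$. The matrix $N\otimes I+I\otimes N$ is nonsingular and has the eigenvalue $2\re\lambda$. Its determinant has modulus at least $2^{-\ell q^4}$, and its eigenvalues have modulus at most $q2^{\ell+1}$. Thus $|\re\lambda|\geq2^{-O(\ell q^4)}$, which gives $\ell=\Omega(2^t/q^4)$.
\end{proof}

\begin{remark}
In case (b), $q+1=n-1$ is the order of the reduced Luenberger observer. One more state thus replaces a doubly exponentially small margin by arbitrary pole placement. By Theorem~\ref{thm:ER}(b), it is $\ER$-complete to decide whether that one state can be saved.
\end{remark}

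\subsection*{Particular cases}
The first corollary concerns the BMI of \cite[Theorem 5]{Da26}, which is feasible exactly when a stable observer with $k$ blocks exists.

\begin{corollary}\label{cor:BMI}
Fix $k\geq2$. For rational single-output systems satisfying \eqref{eq:R1} and \eqref{eq:R2}, feasibility of this BMI is $\ER$-complete. Unless $\ER$ is closed under complement, no polynomial-time procedure replaces it by a rational linear matrix inequality that is feasible for the same systems.
\end{corollary}

\begin{proof}
Membership follows as in Theorem~\ref{thm:ER}, and the case $k=2$ is part (b) of that theorem. For $k>2$, append to the state $w$ of system (b) the filter
\[
(d/dt+1)^{k-2}\tilde z=U_\perp w,
\]
and take $\tilde z$ as the functional. Lemma~\ref{lem:embed} applies to the enlarged data with $h=k$, $B_0=\col(U,0)$ and $C_0=[e_q^\top\ 0]$. The pair $(A_0,C_0)$ is detectable. The matrix $A_0+B_0ZC_0$ is block triangular, and it only acquires additional eigenvalues at $-1$. This proves hardness.

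By Ramana's duality theorem \cite{Ra}, infeasibility of a linear matrix inequality is equivalent to feasibility of a semidefinite system computable in polynomial time. Strict inequalities reduce to nonstrict ones by homogenization. The stated procedure would therefore place the complement of an $\ER$-complete problem in $\ER$.
\end{proof}

The triple $(S,U,e_q^\top)$ also gives the theorem of \cite{Liu} on a restricted class of plants.

\begin{corollary}
SOF stabilization is $\ER$-complete for rational observable single-output plants $(A_0,B_0,C_0)$ for which $[B_0\ A_0B_0]$ is square and nonsingular.
\end{corollary}

\section{The Number of Blocks Guaranteed by the Rank Conditions}
We return to the general system \eqref{eq:sys}, with unknown inputs. Although the rank conditions do not decide existence for $k\geq2$, their worst-case error can be determined exactly.

We use the following result of Brasch and Pearson \cite{BP}. If $(\mathcal A,\mathcal B,\mathcal C)$ is observable and $[\mathcal B\ \cdots\ \mathcal A^{k-1}\mathcal B]$ has full row rank, then some proper compensator of order at most $k-1$ stabilizes it.

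\begin{thm}\label{thm:gap}
Let $k,r\geq1$ and $\bar k=k+\lceil(k-1)/r\rceil$.
\begin{enumerate}
\item If \eqref{eq:sys} satisfies \eqref{eq:R1} and \eqref{eq:R2} for $k$, then it has a stable observer with $k'$ blocks for every $k'\geq\bar k$.
\item The chain of $n=(r+1)k$ integrators
\begin{equation}\label{eq:chain}
y^{(n)}=0,\qquad z=\col(y^{(k)},y^{(2k)},\ldots,y^{(rk)})
\end{equation}
satisfies \eqref{eq:R1} and \eqref{eq:R2} for $k$, but has no stable observer with fewer than $\bar k$ blocks.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{1)} Call a polynomial matrix $D$ with $r$ columns $k$-admissible if \eqref{eq:relation} holds for some $\Phi$, with $D$ and $\Phi$ of degree at most $k$. If $D$ is $k$-admissible and $\deg X\leq j$, then $XD$ is $(k+j)$-admissible.

By \eqref{eq:R1}, there is a $k$-admissible matrix $D_0$ that is monic of degree $k$. Let $\mathcal A$ be its block companion matrix and $\mathcal B=\col(0,\ldots,0,I_r)$. Let the rows of $[\mathcal C\ \ \mathcal C']$ span the left kernel of $\Sigma_k$, where $\mathcal C$ has $kr$ columns. Put
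\[
V(s)=\col(I_r,sI_r,\ldots,s^{k-1}I_r),\qquad M=\mathcal CV.
\]
Then $M$ is $k$-admissible and $\deg M<k$. Since $(sI-\mathcal A)V=\mathcal BD_0$, the triple $(\mathcal A,\mathcal B,\mathcal C)$ has transfer matrix $MD_0^{-1}$.

As in \cite[Lemma 7]{Da26}, the pair $(\mathcal A,\mathcal C)$ is detectable. Indeed, an eigenvector of $\mathcal A$ has the form $V(\lambda)v$ with $D_0(\lambda)v=0$. If $\mathcal C$ annihilates it, then $\col(V(\lambda)v,0)=\Sigma_k\chi$ for some $\chi$, and \eqref{eq:design} gives $z_k=\lambda^kv$. For $\re\lambda\geq0$, \eqref{eq:R2b} then forces $v=0$.

The matrix $[\mathcal B\cdots\mathcal A^{k-1}\mathcal B]$ is nonsingular, so \cite{BP} applies to the observable quotient. By detectability, the resulting compensator stabilizes the whole triple. Let $j=k'-k$, so that $jr\geq k-1$. Add decoupled stable states to obtain a stabilizing compensator $(A_c,B_c,C_c,D_c)$ of order exactly $jr$, connected in negative feedback.

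If $j\geq1$, the square matrix $\mathcal O_j(C_c,A_c)$ is nonsingular for generic $(A_c,C_c)$. Since stability is an open condition, we may assume that it is nonsingular. The compensator then has transfer matrix $X^{-1}Y$, where $X$ is monic of degree $j$, $\deg Y\leq j$, and $\det X=\det(sI-A_c)$. If $j=0$, take $X=I_r$ and $Y=D_c$. The closed-loop characteristic polynomial is
\[
\det X\,\det(I+X^{-1}YMD_0^{-1})\,\det D_0=\det D,
\]
where $D=XD_0+YM$. This matrix is monic of degree $k'$ and $k'$-admissible, and its determinant is Hurwitz. By \eqref{eq:design}, it defines a stable observer with $k'$ blocks.

\emph{2)} The vector $\Sigma_kx_0$ contains all of $y,\ldots,y^{(n-1)}$, so \eqref{eq:R1} holds. Under the premise of \eqref{eq:R2b}, $y^{(k)}=0$ and $y^{((i+1)k)}=\lambda^ky^{(ik)}$ for $1\leq i<r$. Thus $z_0=0$, and \eqref{eq:R2} holds.

Consider any stable observer of order $q$, and let $f=\det(sI-N)$. By \eqref{eq:obs}, $\xi=Tx$ satisfies $\dot\xi=N\xi+Jy$ and $z=P\xi+J_1y$. Eliminating $\xi$ gives $f(d/dt)y^{(k)}=g(d/dt)y$ for some $g$ of degree at most $q$. This holds for every polynomial signal $y$ of degree less than $n$, so
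\[
s^kf(s)\equiv g(s)\pmod{s^n}.
\]
Let $l=\max(k,q+1)$. The coefficient of $s^l$ is positive in $s^kf$ and zero in $g$. Hence $l\geq n$. Since $k<n$, we get $q\geq n-1=kr+k-1$. For $q=k'r$ this means $k'\geq\bar k$.
\end{proof}

\subsection*{Particular cases}
Suppose that the rank conditions hold for some $k$, and let $k_0$ be the least such integer. Let $k_*$ be the least number of blocks of a stable observer.

\begin{corollary}
We have $k_0\leq k_*\leq k_0+\lceil(k_0-1)/r\rceil$. In particular, $k_0=1$ implies $k_*=1$, which is the order-$r$ theorem of \cite{Da00,Da04}. If $k_0\leq r+1$, then $k_*\in\{k_0,k_0+1\}$. Deciding which value occurs is $\ER$-hard already for $k_0=2$.
\end{corollary}

\begin{proof}
The bounds follow from the necessity of the rank conditions and Theorem~\ref{thm:gap}. The systems (b) have $k_0=2$, since $k_0=1$ would give them an observer of order $r<q$. The proof of Theorem~\ref{thm:ER} shows that deciding whether $k_*=2$ is $\ER$-hard for them.
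\end{proof}

The proof of Theorem~\ref{thm:gap} gives a design procedure that involves no BMI.

\medskip\noindent\textbf{Algorithm 1}
\begin{enumerate}
\item Find $k=k_0$, and form $D_0$, $M$ and $(\mathcal A,\mathcal B,\mathcal C)$.
\item Compute a Brasch--Pearson compensator. Enlarge it to order $r\lceil(k-1)/r\rceil$ and write it, after a small perturbation if necessary, as $X^{-1}Y$.
\item Set $D=XD_0+YM$, solve \eqref{eq:design} for $\Phi$ with $\bar k$ blocks, and recover the observer as in \cite[Section IV-A]{Da26}.
\end{enumerate}

\section{Numerical Example}
Take $r=k=2$ in \eqref{eq:chain}, so that $y^{(6)}=0$ and $z=\col(\ddot y,y^{(4)})$. Relation \eqref{eq:relation} becomes
\[
D(s)\col(s^2,s^4)\equiv\Phi(s)\pmod{s^6}.
\]
For two blocks the rank conditions hold, and the solutions are
\[
D(s)=\begin{bmatrix}s^2+Z_1&-1\\ Z_2&s^2\end{bmatrix},\qquad Z_1,Z_2\in\R.
\]
The determinant $s^4+Z_1s^2+Z_2$ is never Hurwitz, so the BMI is infeasible. Theorem~\ref{thm:gap} guarantees a stable observer with three blocks. One is given by
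\[
\begin{aligned}
D(s)&=\begin{bmatrix}
s^3+s^2+10s+\frac{10}{3}&\frac{20}{3}s^2-s-1\\[1mm]
5s+1&s^3+5s^2
\end{bmatrix},\\
\Phi(s)&=\col\bigl(10s^3+\tfrac{10}{3}s^2,\ 5s^3+s^2\bigr),
\end{aligned}
\]
for which $\det D(s)=(s+1)^6$.

\section{Conclusion}
The order-$r$ criterion for stable functional observers has no counterpart of comparable size at order $r+1$ or for two blocks. In both cases the existence problem is $\ER$-complete, exact polynomial criteria with a bounded number of parameters have exponential degree, and the stability margin can be doubly exponentially small. The rank conditions of \cite{Da26} still locate the least number of blocks to within $\lceil(k-1)/r\rceil$, and this bound cannot be reduced. The results concern linear time-invariant observers satisfying \eqref{eq:obs}. The hard instances allow either one output or one functional, and do not cover the case where both $p$ and $r$ are fixed.

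\end{document}
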